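\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}

\begin{document}
\title[Deconvolution of non-uniformly hyperbolic signals]{Nearly polynomial deconvolution of non-uniformly hyperbolic analytic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the distribution of a bounded stationary signal $X_i$ from $Z_i=X_i+\sigma\varepsilon_i$, $i=1,\dots,n$, where the errors are independent and have a known law. The signal obeys an unknown analytic recurrence of finite order, possibly with finitely many regimes. It is assumed to be hyperbolic only in a non-uniform sense, with exponential tails, and its empirical distribution converges at a polynomial rate. For Gaussian errors, a minimum contrast estimator that uses no knowledge of the recurrence has Wasserstein risk at most $C\exp(-c\ln n/\ln\ln n)$, whereas the optimal rate for independent signals is logarithmic. When three regimes are allowed, the order $\ln n/\ln\ln n$ cannot be improved. The rate is polynomial for Collet--Eckmann quadratic maps and for Benedicks--Carleson H\'enon maps. If analyticity is replaced by any finite order of smoothness, a logarithmic lower bound holds again.
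\end{abstract}
\maketitle

\noindent{\bf Keywords.} {\small Deconvolution. Dependent data. Minimum contrast estimator. Minimax rate. Moment problem. Non-uniform hyperbolicity.}

\section{Introduction}

This paper deals with the convolution model
\begin{equation}\label{model}
Z_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
in which $(X_i)$ is a stationary signal and the errors $\varepsilon_i$ are i.i.d.\ and independent of the signal. The law of $\sigma\varepsilon_1$ is known, and the law of the $X_i$'s is to be estimated.

When the $X_i$'s are independent and the errors are Gaussian, the best rates are logarithmic. A density of smoothness $s$ is estimated with quadratic risk of order $(\ln n)^{-s}$ (Carroll and Hall (1988), Fan (1991)). A compactly supported law is estimated with Wasserstein risk of order $\ln\ln n/\ln n$ (Wu and Yang (2020)).

In their study of penalized deconvolution, Comte, Rozenholc and Taupin (2006) include an experiment with the non-mixing chain $U_{i+1}=U_i/2+\eta_{i+1}$, where the $\eta_i$'s are Bernoulli variables. They find almost the same risk as for independent data, and suggest that deconvolution may withstand this unusual kind of dependence. Comte, Dedecker and Taupin (2008) prove that the rates of the independent case are indeed attained for this chain, for expanding maps, and for many other sequences; see also Kulik (2008). Their estimators ignore the order of the observations.

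For deterministic signals, Lalley (1999) and Lalley and Nobel (2006) recover the orbit of an expansive map when the errors are small and bounded. They also show that Gaussian errors often cannot be removed, and the second paper asks whether estimation remains possible in that case. McGoff, Mukherjee, Nobel and Pillai (2015) prove the consistency of maximum likelihood for some families of dynamical systems. Maillet and Szymanski (2024) obtain polynomial rates for a diffusion observed at high frequency, where neighbouring observations can be averaged. Such averaging is not available for a chaotic sequence.

Our aim is to find out how much is gained by using the order of the observations when the signal is chaotic but neither uniformly hyperbolic nor expansive. This is the situation of the two standard examples, the quadratic map and the H\'enon map. Because of critical points and tangencies, distinct orbits may stay close for a very long time, or forever. We assume that the signal satisfies an unknown analytic recurrence, and that long stretches without hyperbolicity are exponentially rare.

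Under these assumptions, and provided that the empirical distribution of the signal converges at a polynomial rate, our conclusions are as follows.
\begin{enumerate}
\item With Gaussian errors of any level, an estimator without tuning parameter reaches the rate $\exp(-c\ln n/\ln\ln n)$.
\item This order is the minimax one for recurrences with three regimes. No polynomial rate holds over that class.
\item The rate is polynomial if the Fourier transform of the errors decreases at most exponentially. It is also polynomial, with Gaussian errors, for a family of polynomial recurrences containing the quadratic and H\'enon maps.
\item Analyticity cannot be weakened to finite smoothness. For interval maps of class $C^r$, under the same hyperbolicity assumption and with Gaussian errors, the minimax risk is at least $c(ln\,n)^{-r-1}$.
\end{enumerate}

The proof shows that the moments of degree $O(k)$ of $O(k)$ consecutive $X_i$'s determine the law of $X_0$ up to $e^{-ck}$. The first $k$ moments of $X_0$ alone give in general a precision of order $1/k$. Several of the tools are classical. We use Pesin's theory (see Barreira and Pesin (2007)) and a stopping rule close to the hyperbolic times of Alves (2000). Neighbouring orbits are separated by a Bezoutian determinant, as in multivariate interpolation (see Cattani and Dickenstein (2005)). The cut-off functions are those of Ehrenpreis (see H\"ormander (1983), Section 1.4). The last step is a quantitative version of the operator approach to determinate moment problems (see Simon (1998)). The estimator is a version, for blocks of observations, of the denoised method of moments of Wu and Yang (2020).

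Section 2 gives the assumptions, the estimator and the bounds. Section 3 treats examples, and Section 4 contains some final remarks. The proofs are in the appendix.

\section{General framework and theoretical results}

\subsection{Notations and assumptions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of a matrix, $u^*$ for a Fourier transform, and $QF=\int F\,dQ$. For a multi-index, $|\alpha|=\sum_j|\alpha_j|$. The Wasserstein distance is
$$W(\mu,\mu')=\sup\{|\mu F-\mu'F| : F \mbox{ is 1-Lipschitz}\}.$$
Let $I=[-1,1]$ and $K=I^d$, and let $K^\rho$ be the open $\rho$-neighbourhood of $K$ in $\C^d$, which is convex. We fix integers $d,q\ge1$ and numbers $\rho,\lambda>0$ and $A\ge1$. The state at time $i$ is $S_i=(X_{i-d+1},\dots,X_i)$. Its law is $\mu$, and $\mu_n=n^{-1}\sum_{i=1}^n\delta_{S_i}$.

Model \eqref{model} is considered under the following assumption.

\medskip\noindent
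$(\mathbf A_1^X)$ The sequence $(X_i)_{i\in\Z}$ takes its values in $I$, and
\begin{equation}\label{rec}
X_{i+1}=f_{a_i}(S_i),\qquad a_i\in\{1,\dots,q\}.
\end{equation}
The functions $f_1,\dots,f_q$ are holomorphic and bounded by $A$ on $K^{4\rho}$, and real at real points. The sequence $(X_i,a_i)$ is stationary.

\medskip
Neither the functions $f_a$ nor the regimes $a_i$ are known, and the regimes may depend on the signal in any way. When $q=1$ the dynamics is deterministic. The errors satisfy one of the next two conditions, for some $\kappa\ge1$.

\medskip\noindent
$(\mathbf A_2^\varepsilon)$ $\E|\varepsilon_1|^p\le(\kappa p)^{\kappa p}$ for all integers $p\ge1$.

\noindent
$(\mathbf A_3^\varepsilon)$ $|\E e^{it\varepsilon_1}|\ge\kappa^{-1}e^{-\kappa|t|}$ for all real $t$.

\medskip
The first covers Gaussian, Laplace and bounded errors. The second covers some super smooth errors, such as Cauchy and logistic errors.

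We now describe hyperbolicity. Put $T_a(s)=(s^{(2)},\dots,s^{(d)},f_a(s))$, so that $S_{i+1}=T_{a_i}(S_i)$. Let $D_i$ be the derivative of $T_{a_i}$ at $S_i$. Let $(\Pi_i)$ be projections of $\R^d$, jointly stationary with the signal and the regimes, such that $D_i\Pi_i=\Pi_{i+1}D_i$ and $D_i$ is a bijection from $\ker\Pi_i$ onto $\ker\Pi_{i+1}$. The range of $\Pi_i$ plays the role of the stable space, and its kernel that of the unstable space. Either may be trivial.

For $j\ge i$ let $D_{j,i}=D_{j-1}\cdots D_i$. For $j<i$ let $D_{j,i}$ be the inverse of $D_{i,j}:\ker\Pi_j\to\ker\Pi_i$. Define
$$G(j,i)=D_{j,i}\Pi_i\ \ (j\ge i),\qquad G(j,i)=D_{j,i}({\rm Id}-\Pi_i)\ \ (j<i),$$
$$e_i=1\wedge\min_{a\ne a_i}|f_a(S_i)-X_{i+1}|,\qquad
H_i=e_i^{-1}\vee\sup_j e^{\lambda|j-i|}\|G(j,i)\|\in[1,\infty],$$
with $e_i=1$ if $q=1$. An integer $l\ge1$ is called \emph{regular} if
\begin{equation}\label{reg}
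H_j\le Ae^{\lambda(l-|j|)/2}\ \mbox{ for all }|j|\le l,\qquad\mbox{and}\qquad\prod_{|j|\le l}e_j\ge e^{-Al}.
\end{equation}
Thus hyperbolicity has to be good at the ends of $[-l,l]$, but may be exponentially poor in the middle. We set
$$p(k)=\PP(\mbox{no integer of }[k,2k]\mbox{ is regular}).$$
The rates will be stated under two conditions.

\medskip\noindent
$(\mathbf R_1^X)$ $p(k)\le Ae^{-k/A}$ for all $k\ge1$.

\noindent
$(\mathbf R_2^X)$ $\E W(\mu_n,\mu)\le An^{-1/A}$ for the sample size $n$ under consideration.

\medskip
Condition $(\mathbf R_1^X)$ is a quantitative way of excluding zero Lyapunov exponents. It is checked on examples in Section 3. Condition $(\mathbf R_2^X)$ concerns the problem without errors.

\subsection{The contrast and the estimator}

Let $h(x)=x$ under $(\mathbf A_2^\varepsilon)$, and $h(x)=\sin x/\sin1$ under $(\mathbf A_3^\varepsilon)$. In both cases there are explicit functions $u_p$, given in Section \ref{sproof}, such that $u_0=1$ and
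$$\E\,u_p(x+\sigma\varepsilon_1)=h(x)^p,\qquad x\in I.$$
Put $v_p=1\vee\sup_{x\in I}\E\,u_p^2(x+\sigma\varepsilon_1)$. For $k\ge0$, $\alpha=(\alpha_j)_{|j|\le k}\in\N^{2k+1}$ and $x\in I^\Z$, let
$$h^\alpha(x)=\prod_{|j|\le k}h(x_j)^{\alpha_j},\quad
\hat m_{k,\alpha}=\frac1n\sum_{i=k+1}^{n-k}\prod_{|j|\le k}u_{\alpha_j}(Z_{i+j}),\quad
w_{k,\alpha}=\prod_{|j|\le k}\frac{2^{-\alpha_j-2}}{v_{\alpha_j}}.$$
The contrast of a probability measure $Q$ on $I^\Z$ is
$$\gamma_n(Q)=\sum_{k\ge0}\ \sum_{\alpha\in\N^{2k+1}}w_{k,\alpha}\,(Qh^\alpha-\hat m_{k,\alpha})^2 .$$
By \eqref{contrast} below, this series almost surely converges, uniformly in $Q$. It is therefore weakly continuous on a compact convex set. It is strictly convex because the moments determine $Q$. Hence it has a unique minimizer $\hat Q$.

Our estimator $\hat\mu$ is the law of $(x_{-d+1},\dots,x_0)$ under $\hat Q$. The measure $\hat Q$ depends only on the data and on the law of the errors. In particular, no recurrence is imposed on it.

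\subsection{Rate of convergence of the estimator}

A faster rate will be obtained for the following recurrences.

\medskip\noindent
$(\mathbf R_3^X)$ $q=1$, and $f_1$ is a polynomial of degree $D\ge2$ whose part of degree $D$ is a nonzero multiple of the $D$th power of one coordinate.

\begin{thm}\label{upper}
Consider Model \eqref{model} under $(\mathbf A_1^X)$, with $n\ge16$, and let

\begin{tabular}{lll}
{\bf 1)} & $k_n=\ln n/\ln\ln n$ & under $(\mathbf A_2^\varepsilon)$,\\
{\bf 2)} & $k_n=\ln n$ & under $(\mathbf A_3^\varepsilon)$,\\
{\bf 3)} & $k_n=\ln n$ & under $(\mathbf A_2^\varepsilon)$ and $(\mathbf R_3^X)$.
\end{tabular}

\noindent
Then, for every integer $k$ with $1\le k\le ck_n$,
\begin{equation}\label{main}
\E W(\hat\mu,\mu_n)\le C\big(\sqrt{p(k)}+e^{-ck}\big).
\end{equation}
If $(\mathbf R_1^X)$ and $(\mathbf R_2^X)$ also hold, then
\begin{equation}\label{rate}
\E W(\hat\mu,\mu)\le Ce^{-c'k_n}.
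\end{equation}
The positive constants $c,c',C$ depend only on $d,q,\rho,\lambda,A$, on the law of $\sigma\varepsilon_1$ and, in case {\bf 3)}, on $f_1$.
\end{thm}

Density estimators are obtained by smoothing. Let $\hat\nu$ be the law of $x_0$ under $\hat Q$. Define $\hat g_\ell$ by $\hat g_\ell^*=\hat\nu^*\mathbf 1_{[-\ell,\ell]}$, and let $\bar g_\ell$ be the convolution of $\hat\nu$ with the kernel $\ell(1-\ell|x|)_+$.

\begin{cor}\label{dens}
Assume the hypotheses of \eqref{rate}, and suppose that $X_0$ has a density $g$.

{\rm (i)} If $\int|g^*(t)|^2(1+t^2)^sdt\le A$ with $s>0$, then $\E\|\hat g_\ell-g\|_2^2\le C(\ell^{-2s}+\ell^3e^{-c'k_n})$.

{\rm (ii)} If $\|g(\cdot+u)-g\|_1\le A|u|^s$ for all $u$, with $0<s\le1$, then $\E\|\bar g_\ell-g\|_1\le C(\ell^{-s}+\ell e^{-c'k_n})$.

\noindent For $\ell=e^{c'k_n/4}$, both risks decrease exponentially in $k_n$.
\end{cor}

Part (i) follows from Parseval's formula, since $|\hat\nu^*(t)-g^*(t)|\le|t|W(\hat\mu,\mu)$ and $W$ is bounded. Part (ii) holds because the derivative of the kernel has integral norm $2\ell$. The second part allows inverse square root singularities, which occur for quadratic maps and are not square integrable.

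\subsection{Lower bounds}

\begin{thm}\label{lower}
Let the errors be standard Gaussian, $\sigma>0$, $d=1$ and $0<\lambda\le(\ln2)/2$. The infima below are over all estimators.

{\bf 1)} Let $q=3$, and let $A$ be large enough in terms of $\rho$ and $\lambda$. There is $C>0$ such that, for all large $n$,
$$\inf_{\tilde\mu}\sup\E W(\tilde\mu,\mu)\ge\exp(-C\ln n/\ln\ln n),$$
where the supremum is over the signals satisfying $(\mathbf A_1^X)$, $(\mathbf R_1^X)$ and $(\mathbf R_2^X)$.

{\bf 2)} Let $q=1$ and let $r\ge2$ be an integer. In $(\mathbf A_1^X)$, replace the analyticity condition by $\|f_1\|_{C^r(I)}\le A$, with $A$ large enough in terms of $r$ and $\lambda$. Keep $(\mathbf R_1^X)$ and $(\mathbf R_2^X)$. There is $c>0$ such that, for all large $n$,
$$\inf_{\tilde\mu}\sup\E W(\tilde\mu,\mu)\ge c\,(\ln n)^{-r-1}.$$
\end{thm}

The proof shows that both bounds remain true when the recurrence is known. Table \ref{tab} summarizes the Gaussian case.

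\begin{table}[ht]
\begin{tabular}{|l|c|}\hline
Signal with values in $I$ & Wasserstein risk\\\hline\hline
independent (Wu and Yang (2020)) & $\ln\ln n/\ln n$, optimal\\\hline
$C^r$ recurrence, $d=q=1$ & at least $c(\ln n)^{-r-1}$\\\hline
analytic recurrence & at most $C\exp(-c\ln n/\ln\ln n)$\\
 & optimal up to $c$ for $d=1$, $q=3$\\\hline
polynomial recurrence $(\mathbf R_3^X)$ & at most $Cn^{-c}$\\\hline
\end{tabular}
\medskip
\caption{Rates for Gaussian errors. The recurrences satisfy $(\mathbf R_1^X)$ and $(\mathbf R_2^X)$. The lower bounds are for the parameters of Theorem \ref{lower}.}\label{tab}
\end{table}

\section{Examples}

\subsection{A dependent but non-mixing chain}

Once centred, the chain simulated by Comte, Rozenholc and Taupin (2006) reads $X_{i+1}=(X_i\pm1)/2$. Here $d=1$, $q=2$, $\Pi_i=1$ and $e_i=1$. With $\lambda=\ln2$, every $l$ is regular and $p(k)=0$. This example is uniformly hyperbolic. However, $-\cos(\pi X_i)$, read backwards in time, is an orbit of $x\mapsto2x^2-1$, and this map has a critical point.

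\subsection{Measures without zero Lyapunov exponent}

Let $q=1$, let the derivative of $T_1$ be invertible on $K$, and let the signal be ergodic with no zero Lyapunov exponent. By Pesin's theory, for the Oseledets projections and $\lambda$ small enough, $\sup_iH_ie^{-\lambda|i|/2}$ is almost surely finite (Barreira and Pesin (2007)). Choose $A$ so that this variable is at most $A$ with probability larger than $1/2$. The ergodic theorem, applied on $[k,2k]$ and on $[-2k,-k]$, gives $p(k)\to0$. Thus $(\mathbf R_1^X)$ only prescribes the speed of this convergence. For slower speeds, \eqref{main} still applies.

\subsection{Quadratic and H\'enon maps}

The next criterion is designed for the towers of Young (1998).

\begin{prop}\label{tower}
Assume $(\mathbf A_1^X)$ with $q=1$. Let $\cdots<t_0\le0<t_1<\cdots$ be a random set of integers, jointly stationary with $(X_i,\Pi_i)$, and put $R_u=t_{u+1}-t_u$. Suppose that, for some constants $C_0$ and $0<\theta<1$,
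\begin{equation}\label{tow}
\|G(t_v,t_u)\|\le C_0\theta^{|v-u|},\qquad
\PP(R_u=r_u\mbox{ for all }u\in U)\le\prod_{u\in U}C_0\theta^{r_u},
\end{equation}
for all $u,v$, all finite $U\subset\Z$ and all $(r_u)$. Then $(\mathbf R_1^X)$ holds for suitable $\lambda$ and $A$.
\end{prop}

The first bound in \eqref{tow} says that the induced map is uniformly hyperbolic. The second holds if the induced map is Markov with full branches and bounded distortion, and its return time has an exponential tail. Indeed, bounded distortion makes the successive return times independent up to one constant factor for each of them. The size bias of $R_0$ is absorbed by increasing $\theta$. We use two published constructions.

$\bullet$ For a quadratic map $f_1(x)=1-ax^2$ satisfying the Collet--Eckmann condition, Bruin, Luzzatto and van Strien (2003) build a uniformly expanding induced map with these properties. Its tower projects onto the absolutely continuous invariant measure. Hence \eqref{tow} holds with $\Pi_i=0$. By Avila and Moreira (2005), almost every parameter without an attracting cycle satisfies the Collet--Eckmann condition.

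$\bullet$ For the H\'enon recurrence $x_{i+1}=1-ax_i^2+bx_{i-1}$, with the parameters of Benedicks and Carleson (1991), Benedicks and Young (2000) build a tower with these properties over the SRB measure. On its base the stable and unstable curves are uniformly transverse, and the induced map uniformly expands the unstable curves. Since the Jacobian has modulus $|b|<1$, it also uniformly contracts the stable direction. Hence \eqref{tow} holds, after rescaling the signal into $I$.

In both cases correlations of Lipschitz functions decay exponentially, possibly after passing to an iterate of the map. Thus $\E|\mu_n^*(t)-\mu^*(t)|^2\le C|t|^2/n$. Trigonometric approximation of Lipschitz functions then gives $\E W(\mu_n,\mu)\le C(L^{-1}+L^{d+1}n^{-1/2})$ for every $L\ge1$, and so $(\mathbf R_2^X)$ holds. Both recurrences satisfy $(\mathbf R_3^X)$, which proves the following.

\begin{cor}
Consider a Collet--Eckmann quadratic map with its absolutely continuous invariant measure, or a Benedicks--Carleson H\'enon map with its SRB measure. Under $(\mathbf A_2^\varepsilon)$, and in particular for Gaussian errors of any level, $\E W(\hat\mu,\mu)\le Cn^{-c}$. The positive constants $c$ and $C$ depend on the map and on the law of the errors.
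\end{cor}

\section{Concluding remarks}

The logarithmic rates of Gaussian deconvolution can be exceeded by far for analytic chaotic signals with exponential tails, even in the presence of critical points and tangencies. The estimator needs no model for the dynamics. Theorem \ref{lower} shows that both the factor $\ln\ln n$ and the need for more than finite smoothness belong to the problem itself.

Some questions are left open. Our constants $c$ are not explicit, and the proof makes them very small. We give no fast algorithm for $\hat Q$. Finally, the analytic lower bound uses three regimes, and we do not know whether the factor $\ln\ln n$ is needed for a single analytic map.

\appendix
\section{Proofs}

In Sections \ref{smom}--\ref{sstab}, the letters $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $d,q,\rho,\lambda,A$. For $x\in I^\Z$ we write $y_j=(x_{j-d+1},\dots,x_j)$.

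Theorem \ref{upper} rests on the following deterministic result, in which $Q$ is arbitrary.

\begin{prop}\label{stab}
There are constants $C_*,C,c$ with the following property. Let $k\ge1$, and let $P$ be a probability on $I^\Z$ carried by paths satisfying \eqref{rec}. Suppose that, outside a set of probability at most $p$, the paths admit regimes and projections for which some $l\in[k,2k]$ is regular. Let $Q$ be a probability on $I^\Z$ such that
\begin{equation}\label{match}
|(P-Q)h^\alpha|\le e^{-C_*k}
\end{equation}
for all $\alpha$ supported in $(-2k-d,2k]$ with $|\alpha|\le C_*k$. Then the laws of $y_0$ under $P$ and $Q$ are at Wasserstein distance at most $C(\sqrt p+e^{-ck})$.
\end{prop}

\subsection{Functions controlled by moments}\label{smom}

Fix an integer $N$. For a smooth function $F$ of $m$ real variables, put
$$[F]_r(x)=\sum_{|\alpha|\le N}|\partial^\alpha F(x)|\,r^{|\alpha|}/\alpha!.$$
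This is a weighted sum of the coefficients of a Taylor polynomial. Multiplication and composition of Taylor polynomials, and Cauchy's inequalities, give three rules.
\begin{enumerate}
\item[(a)] $[F]_r(x)$ is subadditive and submultiplicative in $F$.
\item[(b)] If $[g_j]_{r'}(x)-|g_j(x)|\le r$ for each component $g_j$ of $g$, then $[F\circ g]_{r'}(x)\le[F]_r(g(x))$.
\item[(c)] If $F$ is holomorphic and bounded by $M$ on the polydisc of radius $2r$ around $x$, then $[F]_r(x)\le2^mM$.
\end{enumerate}

\begin{lem}\label{lmom}
Let $N=2m$, and suppose that $[F]_r\le e^{LN}$ on $I^m$. For all probabilities $P,Q$ on $I^m$,
$$|(P-Q)F|\le e^{-N}+e^{CN}\max_{|\alpha|\le CN}|(P-Q)h^\alpha|,$$
where $C$ depends only on $L$ and $r$.
\end{lem}

\begin{proof}
The function $h^{-1}\circ\cos$ is analytic and periodic. By (b), there is $r'>0$, depending only on $r$, such that
$$\tilde F(\omega)=F\big(h^{-1}(\cos\omega_1),\dots,h^{-1}(\cos\omega_m)\big)$$
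satisfies $[\tilde F]_{r'}\le e^{LN}$. Let $c_\nu$, $\nu\in\Z^m$, be its Fourier coefficients, and write $|\nu|=\sum_j|\nu_j|$. Since $|\nu^\alpha c_\nu|$ is at most the mean of $|\partial^\alpha\tilde F|$, summing over $|\alpha|=N$ gives
$$|c_\nu|\,(r'|\nu|)^N/N!\le e^{LN}.$$
For an integer $u\ge1$, the number of $\nu$ with $|\nu|\le uN$ is at most $2^m\binom{uN+m}{m}\le(8eu)^{N/2}$. Therefore
$$\sum_{|\nu|>uN}|c_\nu|\le\sum_{j\ge0}(16e\,2^ju)^{N/2}\Big(\frac{e^L}{r'2^ju}\Big)^N\le\frac{e^{-N}}2$$
if $u$ is large enough in terms of $L$ and $r'$.

As $\tilde F$ is even in each variable, the truncated series equals $\sum_{|\nu|\le uN}c_\nu\prod_j\cos(\nu_j\omega_j)$. Each $\cos(\nu_j\omega_j)$ is a Chebyshev polynomial in $\cos\omega_j=h(x_j)$, whose coefficients have absolute sum at most $3^{|\nu_j|}$. The truncated series is thus a combination of the $h^\alpha$, $|\alpha|\le uN$, with absolute sum of coefficients at most $(8eu)^{N/2}e^{LN}3^{uN}$.
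\end{proof}

\subsection{Analytic families of orbit segments}

A \emph{segment} of level $l$ is a family $y=(y_j)_{|j|\le l}$ of points of $K^\rho$ such that $y_{j+1}=T_{a_j}(y_j)$ for $-l\le j<l$, for some itinerary $a=(a_j)$. Put
$$\Gamma_a(y)=\prod_{j=-l}^{l-1}\ \prod_{a'\ne a_j}\big(y_{j+1}^{(d)}-f_{a'}(y_j)\big).$$
This function vanishes on every segment that has an itinerary other than $a$.

Write $\delta_j=l-|j|$, and let $\B_r$ be the open ball of radius $r$ in $\C^d$. Let $\beta:\R^d\times\R^d\to\R^d$ be affine, and extend it to complex arguments. A \emph{sheet of type} $(l,\beta)$ is a holomorphic map $\xi$ on $\B_3$, real at real points, whose values are segments of level $l$ with a common itinerary $a$, and such that for all $b\in\B_3$ and $|j|\le l$,
\begin{equation}\label{sheet}
\beta(\xi_{-l}(b),\xi_l(b))=b,\qquad|\xi_j(b)-\xi_j(0)|\le e^{-\lambda\delta_j/2},\qquad|\Gamma_a(\xi(b))|\ge e^{-q(A+2)l}.
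\end{equation}
A sheet is thus a family of segments parametrized by boundary data.

\begin{lem}\label{lexist}
There is a finite set $\mathcal B$ of affine maps, depending only on $d,q,\rho,\lambda,A$, with the following property. If $l$ is regular, then $(S_j)_{|j|\le l}=\xi(b)$ for a sheet $\xi$ of type $(l,\beta)$, with $\beta\in\mathcal B$, $b\in\R^d$ and $|b|\le1$.
\end{lem}

\begin{proof}
The rank of $\Pi_j$ is constant. Let $B_0(v,v')\in\R^d$ consist of the coordinates of $\Pi_{-l}v$ and of $({\rm Id}-\Pi_l)v'$ in orthonormal bases of the range of $\Pi_{-l}$ and of $\ker\Pi_l$. By \eqref{reg}, $\|B_0\|\le3A$. Consider the linear map
$$\mathcal Lv=\big((v_j-D_{j-1}v_{j-1})_{-l<j\le l},\ B_0(v_{-l},v_l)\big)$$
between two spaces of the same dimension, with the norms
$$\|v\|=\max_je^{\lambda\delta_j/2}|v_j|,\qquad\|(z,w)\|'=|w|\vee\max_je^{\lambda\delta_j}|z_j|.$$
Let $u$ in the range of $\Pi_{-l}$ and $u'\in\ker\Pi_l$ have coordinates $w$. The equation $\mathcal Lv=(z,w)$ is solved by
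$$v_i=D_{i,-l}u+D_{i,l}u'+\sum_{-l<j\le i}G(i,j)z_j-\sum_{i<j\le l}G(i,j)z_j.$$
The first two terms are each bounded by $Ae^{-\lambda\delta_i}|w|$. By \eqref{reg} and $\delta_j\ge\delta_i-|i-j|$,
$$|G(i,j)z_j|\le Ae^{-\lambda\delta_j/2-\lambda|i-j|}\|(z,w)\|'\le Ae^{-\lambda\delta_i/2-\lambda|i-j|/2}\|(z,w)\|'.$$
So $\mathcal L$ is invertible, and its inverse has norm at most a constant $C_1$.

Choose $B$ in a fixed finite set of real matrices so that $|(B_0-B)(v_{-l},v_l)|\le\|v\|/(4C_1)$. Put
$$E_j(v)=T_{a_{j-1}}(S_{j-1}+v_{j-1})-S_j-D_{j-1}v_{j-1}.$$
If $\|v\|,\|v'\|\le r_1<\rho$, then $|E_j(v)-E_j(v')|\le Cr_1e^{-\lambda\delta_j}\|v-v'\|$. Let $r_1\le1/2$ be a small constant, and $r_2=r_1/(2C_1)$. For complex $w$ with $|w|\le r_2$, the map
$$v\mapsto\mathcal L^{-1}\big(E(v),\ w+(B_0-B)(v_{-l},v_l)\big)$$
is a contraction of ratio $1/4$ of the ball $\|v\|\le r_1$ into itself. Its fixed point $v(w)$ is holomorphic in $w$ and real for real $w$, and $v(0)=0$. Moreover $S+v(w)$ is a segment, and $B(v_{-l},v_l)=w$.

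Choose $z_0$ in a fixed finite subset of $\R^d$ so that $|z_0-B(S_{-l},S_l)|\le r_2/4$. Set
$$\beta=4(B-z_0)/r_2,\qquad\xi(b)=S+v\big(r_2b/4+z_0-B(S_{-l},S_l)\big).$$
The first two conditions in \eqref{sheet} hold, and $S=\xi(b)$ for a real $b$ with $|b|\le1$. Each factor of $\Gamma_a(\xi(b))$ differs from its value at $S$ by at most $Cr_1e^{-\lambda\delta_j/2}$. By \eqref{reg}, this is at most $e_j/2$ when $r_1$ is small. Hence $|\Gamma_a(\xi(b))|\ge\prod_{j=-l}^{l-1}(e_j/2)^{q-1}$, and the third condition follows from \eqref{reg}.
\end{proof}

From now on $\beta\in\mathcal B$. Different sheets may be very close to each other. We separate them by an exact interpolation formula. Let
$$M_a(s,s')=\int_0^1DT_a(s'+u(s-s'))\,du,$$
so that $T_a(s)-T_a(s')=M_a(s,s')(s-s')$. Let $\xi$ be a sheet of type $(l,\beta)$ with itinerary $a$, and write the linear part of $\beta$ as $B_-v+B_+v'$. For $b\in\B_3$ and any $y\in(K^{3\rho})^{2l+1}$, put $M_j=M_{a_j}(y_j,\xi_j(b))$ and
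$$J_\xi(b,y)=\frac{\Gamma_a(y)}{\Gamma_a(\xi(b))}\,\det\big(B_-+B_+M_{l-1}\cdots M_{-l}\big)\,\det\frac{\partial\xi_{-l}}{\partial b}(b).$$
This function is holomorphic. By \eqref{sheet} and Cauchy's inequalities,
\begin{equation}\label{Jbound}
|J_\xi(b,y)|\le e^{Cl}\qquad\mbox{for }|b|\le5/2.
\end{equation}

\begin{lem}\label{lbez}
If $y$ is a segment of level $l$ and $b=\beta(y_{-l},y_l)\in\B_3$, then $J_\xi(b,y)$ equals $1$ if $y=\xi(b)$, and $0$ otherwise. Distinct sheets of the same type have disjoint images, and there are at most $e^{Cl}$ of them.
\end{lem}

\begin{proof}
If $y=\xi(b)$, then $M_j=DT_{a_j}(\xi_j(b))$. Differentiating the first identity in \eqref{sheet} gives $J_\xi=1$.

Let $y\ne\xi(b)$. If $y$ has an itinerary other than $a$, then $\Gamma_a(y)=0$. Otherwise the vector $v=y_{-l}-\xi_{-l}(b)$ is nonzero, and $y_l-\xi_l(b)=M_{l-1}\cdots M_{-l}v$. Since $\beta$ takes the same value on both segments, $v$ is in the kernel of $B_-+B_+M_{l-1}\cdots M_{-l}$. So $J_\xi=0$.

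If $\xi'$ has the same type, the function $b\mapsto J_\xi(b,\xi'(b))$ is continuous with values in $\{0,1\}$, hence constant. The two sheets are thus equal or disjoint.

Suppose that they are distinct and have the same itinerary. Then $J_\xi(0,\cdot)$ equals $1$ at $\xi(0)$ and $0$ at $\xi'(0)$. By \eqref{Jbound} and Cauchy's inequalities, $\max_j|\xi_j(0)-\xi'_j(0)|\ge e^{-Cl}$. The maps $T_a$ are Lipschitz on $K^\rho$, so $|\xi_{-l}(0)-\xi'_{-l}(0)|\ge e^{-Cl}$ with a larger $C$. These points lie in a bounded subset of $\R^d$, and there are $q^{2l}$ itineraries. The count follows.
\end{proof}

\subsection{A partition of unity}

Fix $k$, and let $m=4k+d$ and $N=2m$. We consider functions of the $m$ variables $x_j$, $-2k-d<j\le2k$.

\begin{lem}\label{lpart}
There are a constant $r_0>0$ and at most $e^{CN}$ pairs $(\varphi_\xi,z_\xi)$, where $z_\xi$ is a real point of $K^\rho$ and $\varphi_\xi$ is a real smooth function with $[\varphi_\xi]_{r_0}\le e^{CN}$ on $I^m$, such that the following holds. On every path satisfying \eqref{rec},
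$$\varphi_\xi\ge0,\qquad\sum_\xi\varphi_\xi\le1,\qquad|y_0-z_\xi|\le e^{-\lambda k/2}\ \mbox{ whenever }\varphi_\xi\ne0.$$
Moreover $\sum_\xi\varphi_\xi=1$ if some $l\in[k,2k]$ is regular.
\end{lem}

\begin{proof}
Convolve the indicator of the ball of radius $3/2$ in $\R^d$ with $N$ copies of a standard mollifier of radius $1/(2N)$. The result $\chi$ takes values in $[0,1]$, equals $1$ for $|b|\le1$, and vanishes for $|b|\ge2$. Putting each derivative on a different factor, we get $|\partial^\alpha\chi|\le(CN)^{|\alpha|}$ for $|\alpha|\le N$. Hence
\begin{equation}\label{chi}
[\chi]_r\le e^{CNr}\qquad\mbox{for all }r>0.
\end{equation}

Order the types $\tau=(l,\beta)$, $k\le l\le2k$, so that $l$ is nondecreasing. Let $y$ be a real segment of level at least $l$. Put $\chi_\tau(y)=\chi(\beta(y_{-l},y_l))$ if $(y_j)_{|j|\le l}$ lies on a sheet of type $\tau$, and $\chi_\tau(y)=0$ otherwise. For a sheet $\xi$ of type $\tau$ and real $b\in\B_3$, define
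$$\psi_\xi(b)=\chi(b)\prod_{\tau'<\tau}\big(1-\chi_{\tau'}(\xi(b))\big),$$
and extend $\psi_\xi$ by zero to $\R^d$.

We first bound the derivatives of $\psi_\xi$. Let $\tau'=(l',\beta')<\tau$ and $b'(b)=\beta'(\xi_{-l'}(b),\xi_{l'}(b))$. Near any real point of $\B_3$, the function $\chi_{\tau'}\circ\xi$ coincides either with $0$ or with $\chi\circ b'$. This is clear where $|b'|>2$. Where $|b'|<3$, Lemma \ref{lbez} shows that the indicator of lying on a sheet of type $\tau'$ is
$$\sum_{\xi'\mbox{\scriptsize\ of type }\tau'}J_{\xi'}\big(b'(b),(\xi_j(b))_{|j|\le l'}\big).$$
This finite sum is continuous, hence locally constant.

By \eqref{sheet}, $|b'(b)-b'(0)|\le Ce^{-\lambda(l-l')/2}$ on $\B_3$. Let $r_3=1/(4\sqrt d)$. Rules (b) and (c) and the bound \eqref{chi} give, for $|b|\le2$,
$$[1-\chi_{\tau'}\circ\xi]_{r_3}(b)\le2\exp\big(CNe^{-\lambda(l-l')/2}\big).$$
There are $|\mathcal B|$ types at each level, so the exponents are bounded by a geometric series. By (a), $[\psi_\xi]_{r_3}\le e^{CN}$.

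Now put $z_\xi=\xi_0(0)$ and
$$\varphi_\xi(x)=\psi_\xi(b)\,J_\xi\big(b,(y_j)_{|j|\le l}\big),\qquad b=\beta(y_{-l},y_l),$$
with $\varphi_\xi=0$ when $|b|>2$. Choose the constant $r_0$ so small that moving the variables in a polydisc of radius $2r_0$ changes $b$ by at most $r_3$, and keeps every $y_j$ in $K^{3\rho}$. Rules (a)--(c) and \eqref{Jbound} give $[\varphi_\xi]_{r_0}\le e^{CN}$ on $I^m$.

On a path satisfying \eqref{rec}, Lemma \ref{lbez} shows that $\varphi_\xi$ equals $\psi_\xi(b)$ if the path lies on $\xi$, and $0$ otherwise. This gives $\varphi_\xi\ge0$ and, by \eqref{sheet}, the bound on $|y_0-z_\xi|$. It also gives
$$\sum_\xi\varphi_\xi=\sum_\tau\chi_\tau\prod_{\tau'<\tau}(1-\chi_{\tau'})=1-\prod_\tau(1-\chi_\tau).$$
If some $l\in[k,2k]$ is regular, one of the $\chi_\tau$'s equals $1$ by Lemma \ref{lexist}.
\end{proof}

\subsection{Proof of Proposition \ref{stab}}\label{sstab}

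For $t\in\R^d$, put
$$\Phi_t=\sum_\xi e^{it\cdot z_\xi}\varphi_\xi,\qquad V_t=\sum_\xi(z_\xi-y_0)e^{it\cdot z_\xi}\varphi_\xi.$$
Differentiating $e^{i(1-u)t\cdot y_0}\Phi_{ut}$ in $u$, we obtain on the whole of $I^m$
\begin{equation}\label{duh}
\Phi_t-e^{it\cdot y_0}\Phi_0=i\int_0^1e^{i(1-u)t\cdot y_0}\;t\cdot V_{ut}\,du.
\end{equation}
By Lemma \ref{lpart}, $P|V_t|^2\le e^{-\lambda k}$ and $P(1-\Phi_0)^2\le p$.

By (a), the functions $\Phi_t$, $|V_t|^2$ and $(1-\Phi_0)^2$ satisfy $[\,\cdot\,]_{r_0}\le e^{CN}$, uniformly in $t$. If $C_*$ is large enough, Lemma \ref{lmom} and \eqref{match} show that their integrals under $P$ and $Q$ differ by at most $2e^{-N}$. Consequently
$$Q|V_t|^2\le e^{-\lambda k}+2e^{-N},\qquad Q(1-\Phi_0)^2\le p+2e^{-N}.$$
Integrating \eqref{duh} under $P$ and $Q$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{cf}
|(P-Q)(e^{it\cdot y_0}\Phi_0)|\le C(1+|t|)e^{-ck}.
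\end{equation}

Let $F$ be 1-Lipschitz on $K$ with $F(0)=0$. Extend it to a bounded 1-Lipschitz function that is $2\pi$-periodic in each variable. By Jackson's theorem, it is within $C/L$ of a trigonometric polynomial $F_L$ of degree at most $L$ in each variable. Both $F_L$ and its coefficients are bounded by $C$. Write $F_L=F_L(1-\Phi_0)+F_L\Phi_0$, and apply \eqref{cf} to each frequency of the second term. This gives
$$|(P-Q)F(y_0)|\le C\big(L^{-1}+\sqrt p+e^{-N/2}+L^{d+1}e^{-ck}\big).$$
The choice $L=\lceil e^{ck/(d+2)}\rceil$ ends the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}\label{sproof}

The constants may now depend on the law of the errors.

\smallskip\noindent{\bf 1) The functions $u_p$.}
Under $(\mathbf A_2^\varepsilon)$, let $\sum_jc_jz^j$ be the reciprocal of the formal series $\sum_j\E(\varepsilon_1^j)z^j/j!$. Put
$$u_p(z)=\sum_{j\le p}c_j\sigma^j\frac{d^j}{dz^j}z^p.$$
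Taylor's formula gives $\E u_p(x+\sigma\varepsilon_1)=x^p$. Let $p\ge1$ and $\Lambda=(\kappa p)^\kappa$. For $j\le p$ we have $|\E\varepsilon_1^j|\le\Lambda^j$, and by induction $|c_j|\le(2\Lambda)^j$. Hence
$$|u_p(x+\sigma\varepsilon_1)|\le(1+2\Lambda\sigma p)^p(1+\sigma|\varepsilon_1|)^p,$$
and $v_p\le(Cp)^{Cp}$.

Under $(\mathbf A_3^\varepsilon)$, write $h(x)^p=\sum_{|j|\le p}c_je^{ijx}$, where $\sum_j|c_j|=(\sin1)^{-p}$. Put $u_p(z)=\sum_jc_je^{ijz}/\E e^{ij\sigma\varepsilon_1}$. This function is real, and $v_p\le C^p$.

\smallskip\noindent{\bf 2) Study of the contrast.}
Let $P_n$ be the uniform law on the $n$ shifted paths $(X_{i+j})_{j\in\Z}$, $1\le i\le n$. The law of $y_0$ under $P_n$ is $\mu_n$.

Conditionally on the signal, the mean of $\hat m_{k,\alpha}$ is within $2k/n$ of $P_nh^\alpha$. Terms whose indices differ by more than $2k$ are independent, so the variance is at most $(4k+1)n^{-1}\prod_jv_{\alpha_j}$. Since $\sum_\alpha w_{k,\alpha}\prod_jv_{\alpha_j}=2^{-2k-1}$,
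\begin{equation}\label{contrast}
\E\gamma_n(P_n)\le\frac1n\sum_{k\ge0}(2k+1)^22^{-2k-1}\le\frac4n.
\end{equation}
Now $\gamma_n(\hat Q)\le\gamma_n(P_n)$. By the triangle and Markov inequalities, with probability at least $1-16n^{-1/2}$,
\begin{equation}\label{event}
|(\hat Q-P_n)h^\alpha|\le n^{-1/4}w_{k',\alpha}^{-1/2}\qquad\mbox{for all }k'\ge0\mbox{ and }\alpha\in\N^{2k'+1}.
\end{equation}

\smallskip\noindent{\bf 3) Verification of \eqref{match}.}
Suppose that \eqref{event} holds, and let $\alpha$ be as in Proposition \ref{stab}. We have $w_{2k+d,\alpha}^{-1}\le e^{Ck\ln(k+1)}$ under $(\mathbf A_2^\varepsilon)$, and $w_{2k+d,\alpha}^{-1}\le e^{Ck}$ under $(\mathbf A_3^\varepsilon)$. In the first two cases of the theorem, \eqref{match} therefore holds for $k\le ck_n$.

In the third case, let $F_i=x_{i+1}-f_1(y_i)$, which vanishes $P_n$-almost everywhere. By $(\mathbf R_3^X)$, each $x_j^D$ is the sum of a multiple of some $F_i$ and of a polynomial of degree less than $D$ in $x_{j-d},\dots,x_{j+d}$. Starting from $x^\alpha$, make this substitution once in each monomial that has an exponent at least $D$, and set aside the multiples of the $F_i$'s. One round lowers the degree of each such monomial. It multiplies the absolute sum of the coefficients by at most $C$, and widens the range of indices by at most $d$ on each side. After at most $C_*k$ rounds,
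$$x^\alpha=U+\sum_iF_iU_i,$$
where all exponents in $U$ are smaller than $D$. Only variables $x_j$ with $|j|\le Ck$ occur, and the coefficients of $U$ and of the $U_i$'s have absolute sum at most $e^{Ck}$.

A monomial in these variables with exponents at most $2D$ has weight at least $e^{-Ck}$. By \eqref{event}, both $|(\hat Q-P_n)U|$ and $\hat QF_i^2=(\hat Q-P_n)F_i^2$ are at most $e^{Ck}n^{-1/4}$. The Cauchy--Schwarz inequality gives $|(\hat Q-P_n)x^\alpha|\le e^{Ck}n^{-1/8}$. So \eqref{match} holds for $k\le c\ln n$.

\smallskip\noindent{\bf 4) Conclusion.}
Let $p_n$ be the proportion of the $n$ shifted paths that have no regular integer in $[k,2k]$. By stationarity, $\E p_n=p(k)$. Proposition \ref{stab}, applied to $P_n$ and $\hat Q$, yields
$$\E W(\hat\mu,\mu_n)\le C\big(\E\sqrt{p_n}+e^{-ck}+n^{-1/2}\big).$$
This implies \eqref{main}. To get \eqref{rate}, take $k=\lfloor ck_n\rfloor$ and use $(\mathbf R_1^X)$ and $(\mathbf R_2^X)$. If $ck_n<1$, the bound is trivial.\hfill$\Box$

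\subsection{Proof of Theorem \ref{lower}}

We use the classical method of two hypotheses with matching moments. Throughout, $n$ is large.

\smallskip\noindent{\bf 1) The two signals.}
Let $R=\lceil3\ln n/\ln\ln n\rceil$. Put $m=\lceil e^{320\pi\rho R}\rceil$ in the first part of the theorem, and $m=\lceil(80\pi R)^r\rceil$ in the second. In both cases $m=n^{o(1)}$ and $m2^{-m}\le n^{-2}$. Define
$$f_1(x)=2x,\qquad f_2(x)=2x-1,\qquad f_3(x)=\tfrac12+m^{-1}\sin(80\pi Rx).$$
These functions are bounded on $K^{4\rho}$ in the first case, and bounded in $C^r(I)$ in the second, uniformly in $n$.

The \emph{special times} form a residue class modulo $m$, chosen uniformly at random. To them we attach independent variables
$$U_t=\frac1{10}+\frac{N_t}{40R}\in\Big[\frac1{10},\frac18\Big].$$
Here $N_t$ is binomial with parameters $(R,1/2)$. It is conditioned to be even under the first hypothesis, and odd under the second. For each special time $t$, set
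$$X_t=U_t+\frac{\arcsin(m2^{1-m}X_{t+m})}{80\pi R},\qquad X_{t+1}=\frac12+2^{1-m}X_{t+m},$$
$$X_{t-j}=2^{-j}X_t\quad(1\le j\le m-2).$$
The first equation expresses $X_t$ as a contraction of $X_{t+m}\in[0,1/7]$. So it has a unique solution with values in $[0,1/7]$, and the resulting signal is stationary.

Since $80\pi RU_t\in2\pi\Z$, the recurrence \eqref{rec} holds, with regime $3$ at $t$, regime $2$ at $t+1$, and regime $1$ at all other times. All the $e_i$'s are at least $1/8$.

The regimes $1$, $3$ and $2$ are used only on the disjoint intervals $[0,1/14]$, $[1/10,1/7]$ and $[1/3,2/3]$, respectively. For the second part of the theorem, we glue them into a single function with bounded $C^r$ norm by means of a fixed smooth partition of unity.

\smallskip\noindent{\bf 2) Verification of $(\mathbf R_1^X)$ and $(\mathbf R_2^X)$.}
Take $\Pi_i=0$. We have $D_i=2$, except at special times, where $D_i\ge1/m$. If $[j,i)$ contains $s$ special times, then
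$$e^{\lambda(i-j)}|G(j,i)|\le2^{-(i-j)/2}(2m)^s.$$
Since $2m2^{-m/2}\le1$, it follows that $H_i\le8\vee(2m2^{-u/2})$, where $i-u$ is the last special time before $i$.

Let $L=\lceil2\log_2m+(2/\lambda)\ln(2m)\rceil$ and $A\ge8$. Then $l$ is regular as soon as both $l$ and $-l$ are at distance more than $L$ from the special times. This excludes at most $4L+2$ residues modulo $m$. Hence $p(k)\le(4L+2)/m\le m^{-1/2}$ for all $k$, and $p(k)=0$ for $k\ge4L+2$. As $L\le C\ln m$, condition $(\mathbf R_1^X)$ holds if $A$ is large in terms of $\lambda$.

Define $X^\circ_{t-j}=2^{-j}U_t$ for $0\le j\le m-2$, and $X^\circ_{t+1}=1/2$. Then $|X_i-X_i^\circ|\le n^{-2}$ for all $i$. Given the special times, $X^\circ$ consists of i.i.d.\ blocks of length $m$. On the line, $W$ is the integral distance between distribution functions. So $\E W(\mu_n,\mu)\le C\sqrt{m/n}$, which gives $(\mathbf R_2^X)$.

\smallskip\noindent{\bf 3) The hypotheses cannot be distinguished.}
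Replacing $X$ by $X^\circ$ changes the law of the data by at most $n^{-3/2}/\sigma$ in total variation. After this replacement, and given the special times, the informative data split into at most $n$ independent vectors of the form $U_tw+\sigma\varepsilon$, with $|w|^2\le4/3$.

The two densities of such a vector differ by $2^{1-R}$ times an $R$th finite difference, with step $w/(40R)$, of a Gaussian density. The $R$th derivative of the standard Gaussian density has integral norm at most $\sqrt{R!}$. The total variation distance for one vector is thus at most
$$2^{-R}\Big(\frac{|w|}{40R\sigma}\Big)^R\sqrt{R!}\le(\sigma^2R)^{-R/2}=o(1/n).$$
Therefore the total variation distance between the two laws of $(Z_1,\dots,Z_n)$ tends to $0$.

\smallskip\noindent{\bf 4) The marginal laws are far apart.}
Let $O$ be the set of values of $U_t$ with $N_t$ odd, and $F(x)=(1/(40R)-{\rm dist}(x,O))_+$. This function is 1-Lipschitz. The mean of $F(X_0^\circ)$ is $0$ under the first hypothesis and $1/(40Rm)$ under the second. The two laws of $X_0$ are therefore at Wasserstein distance at least $1/(80Rm)$. By Le Cam's two-point inequality, every estimator has risk at least $1/(320Rm)$ under one of the hypotheses. The two choices of $m$ give the two bounds.\hfill$\Box$

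\subsection{Proof of Proposition \ref{tower}}

Let $L\ge1$ be a bound on all the $\|D_i\|$. Take $i\in[t_u,t_{u+1})$ and $j\in[t_v,t_{v+1})$. Then $G(j,i)$ equals the product
$$D_{j,t_v}\,G(t_v,t_{u+1})\,D_{t_{u+1},i},$$
unless $u=v$ and $j\ge i$, in which case it equals $D_{j,i}$ minus this product. In all cases,
\begin{equation}\label{green}
\|G(j,i)\|\le CL^{R_u+R_v}\theta^{|v-u|}.
\end{equation}

Let $0<\eta\le1/8$ be small, $M=\lceil\eta^{-1/2}\rceil$ and $\lambda=\ln(1/\theta)/(4M)$. Call a time \emph{slow} if it lies in an excursion $[t_u,t_{u+1})$ with $R_u>M$. Call $t$ \emph{good} if the proportion of slow times is at most $\eta$ in every integer interval containing $t$.

If $t$ is good, then $R_u\le M+2\eta|i-t|$ and $R_v\le M+2\eta|j-t|$. Counting the times between $i$ and $j$ that are not slow, we also get
$$M(|v-u|+1)\ge|j-i|/2-\eta|i-t|.$$
With $C_1=4\ln L+\ln(1/\theta)$, the bound \eqref{green} becomes
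$$\ln\|G(j,i)\|\le C(\eta)+C_1\eta\,(|i-t|+|j-i|)-2\lambda|j-i|.$$
For small $\eta$ we have $C_1\eta\le\lambda/2$. Then $H_i\le Ae^{\lambda|i-t|/2}$ for all $i$, provided that $A$ is large. So $l$ is regular whenever both $l$ and $-l$ are good.

It remains to find such an $l$. Let $c=\ln(1/\theta)/2$ and $\eta'=C_0\sum_{r>M}\theta^{r/2}$. Expanding the product and using \eqref{tow}, we find
$$\E\exp\Big(c\sum_{|u|\le\ell}R_u\mathbf 1_{R_u>M}\Big)\le\E\prod_{|u|\le\ell}\big(1+e^{cR_u}\mathbf 1_{R_u>M}\big)\le(1+\eta')^{2\ell+1}.$$
The excursions that meet $[-\ell,\ell]$ have $|u|\le\ell$, and $\eta'\le c\eta^2/6$ for small $\eta$. By Markov's inequality, $[-\ell,\ell]$ contains more than $\eta^2\ell$ slow times with probability at most $e^{-c\eta^2\ell/2}$. Thus, outside an event of probability exponentially small in $k$, this happens for no $\ell\ge3k$. We work outside that event.

Let $J$ be an integer interval that meets $[-2k,2k]$ and is not contained in $[-3k,3k]$. Then $|J|>k$ and $J\subset[-3|J|,3|J|]$. So the proportion of slow times in $J$ is at most $3\eta^2\le\eta$.

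Now consider the subintervals of $[-3k,3k]$ in which this proportion exceeds $\eta$. Their union is covered by a subfamily in which each point belongs to at most two intervals. The union therefore has at most $2\cdot3\eta^2k/\eta<k$ points. Hence one of the $k+1$ pairs $\{-l,l\}$, $k\le l\le2k$, consists of good times. This proves $(\mathbf R_1^X)$, after increasing $A$.\hfill$\Box$

\end{document}
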